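# Long steps and local geometric descent of the frame potential

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Gradient descent of the frame potential is a simple way to tighten a frame of $M$ unit vectors in dimension $N$. When $M>N$ and $\gcd(M,N)>1$, bounded step sizes cannot give it a uniform geometric rate. We show that a change of step sizes alone removes this obstruction. For any $M\ge N\ge2$, we give an explicit cycle of short and long steps, computed from the eigenvalues of an operator attached to the current frame. Starting from any unit norm frame whose potential is within $N^{-3}$ of the minimum, these steps converge geometrically to a unit norm tight frame, halving the error bound every $8^{\gcd(M,N)}M^{O(1)}$ steps. The same method, given the minimum value and the eigenvalues of the Hessian, yields local geometric convergence at any local minimizer of a $C^4$ function with Łojasiewicz exponent at most $3/4$. No regularity of the set of minimizers is needed.

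## 1. Introduction

Let $\mathbb H_N$ be a real or complex Hilbert space of dimension $N$, let $M\ge N\ge2$, and let $\mathbb S_N^M$ denote the set of sequences $\{f_m\}_{m=1}^M$ of unit vectors in $\mathbb H_N$. We identify such a sequence with its *analysis operator* $F$, so that its *frame operator* is $F^*F=\sum_m f_mf_m^*$. It is a *unit norm tight frame* if $F^*F=\frac MN\mathrm I$. These frames are the minimizers of the *frame potential* $\mathrm{FP}(F):=\sum_{m,m'}|\langle f_m,f_{m'}\rangle|^2$, since:

$$E(F):=\mathrm{FP}(F)-\tfrac{M^2}{N}=\big\|F^*F-\tfrac MN\mathrm I\big\|_{\mathrm{HS}}^2 .$$

Casazza and Fickus [5] proposed to construct such frames by gradient descent. Letting $g_m:=F^*Ff_m-\|Ff_m\|^2f_m$, a *descent step of size* $t>0$ is:

$$f_m\mapsto\cos(t\|g_m\|)f_m-\sin(t\|g_m\|)\,g_m/\|g_m\|, \tag{1}$$

with $f_m$ left fixed if $g_m=0$. They showed that the step $t=1/(4M)$ multiplies $E$ by at most $1-\delta^2/(2M)$, where $\delta$ is the infimum of $\max_m\min_j|\langle f_m,e_j\rangle|$ over all orthonormal bases $\{e_j\}_{j=1}^N$. A geometric rate would follow from a lower bound on $\delta$, which they left open.

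No such bound exists in general. If $M\le N(N-1)/2$, one may take $e_1$ orthogonal to $N-1$ of the $f_m$'s, then $e_2$ orthogonal to $e_1$ and to $N-2$ others, and so on, giving $\delta=0$. Nor is $\delta$ alone to blame: when $M>N$ and $\gcd(M,N)>1$, no rule with bounded steps has a uniform geometric rate (Theorem 8).

We prove that the iteration (1) nevertheless has such a rate once its step sizes are chosen correctly. Whenever $E(F_0)\le N^{-3}$, our steps produce frames $F_k$ which converge to a unit norm tight frame, with:

$$E(F_k)\le 2e^{-k/R}E(F_0),\qquad R\le 8^{\gcd(M,N)}M^{C},$$

where $C$ is an absolute constant (Theorem 7).

The main work is in the next section. There we show, for a general nonlinear least squares problem, that a gradient step of size proportional to $E^{-1/2}$ is safe after a preparatory sequence of steps whose number does not depend on $E$. In the third section, we bound the gradient of the frame potential from below and count the directions that may degenerate. The fourth section combines these facts. In the last, we obtain local geometric convergence for any $C^4$ function $\varphi$ on $\mathbb R^n$ with $\|\nabla\varphi\|\ge c\varphi^{3/4}$ near a local minimum of value zero (Theorem 10). We also show that $3/4$ is the limit for paths along which $\varphi$ rises by at most a bounded factor.

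The frame potential is due to Benedetto and Fickus [4]. For relatively prime $M$ and $N$, local geometric convergence of (1) with a fixed step was proved in [6]. The gradient flow takes every full spark frame to a tight one [16], and a related flow converges geometrically under a spectral gap assumption [14]. Frames can also be scaled to high precision in polynomial time by a different iteration [7]; we do not improve on that complexity, our subject being gradient descent itself. The closest work is that of Davis, Drusvyatskiy and Jiang [9]; see also [8]. Assuming fourth-order growth and a Hessian of constant rank along the minimizers, they reach accuracy $\eta$ in $O(\log^2(1/\eta))$ steps by alternating short steps with Polyak steps. We reach it in $O(\log(1/\eta))$ steps and allow the rank to drop, as it does at tight frames which split into orthogonal parts. In exchange, our rule uses eigenvalues, and its constants are exponential in the number of directions that may degenerate.

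## 2. A cycle of step sizes

A gradient step whose size is the reciprocal of an eigenvalue of the Hessian removes the corresponding component of a quadratic problem. In a nonlinear problem, such a step also disturbs the components with larger eigenvalues, and these must be removed again before the next long step amplifies them. This leads to a recursive schedule. Recursive mixtures of long and short steps appear in [12] for strongly convex functions with several scales, and the pattern $1,2,1,3,1,2,1,\dots$ underlies the silver step sizes of [1]. We cap the step size using the norm of the residual, as is done for the Levenberg–Marquardt parameter in [10].

We work in a setting that covers both Euclidean spaces and products of spheres. Let $y_k$ be vectors in a finite-dimensional real inner product space $\mathcal H$, and let $J_k$ be linear maps of rank at most $n$ from a fixed such space into $\mathcal H$. Given step sizes $t_k>0$, write:

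$$Q_k:=J_kJ_k^*,\qquad \rho_k:=t_k\|J_k^*y_k\|,\qquad \Delta_k:=t_k\|J_k^*y_k\|^2 .$$

We call $(y_k,J_k)$ a *descent sequence with constant* $L>0$ if:

$$\|y_{k+1}-(\mathrm I-t_kQ_k)y_k\|\le L\rho_k^2,\qquad \|J_{k+1}-J_k\|_{\mathrm{HS}}\le L\rho_k. \tag{2}$$

For example, gradient descent of $\frac12\|y(x)\|^2$ gives a descent sequence whenever the Jacobian $J$ of $y$ is $L$-Lipschitz in the Hilbert–Schmidt norm, and $\rho_k$ is then the distance traveled in step $k$.

Let $\varepsilon:=\|y_0\|>0$ and fix $K\ge5$. Let $\sigma_{1,k}\ge\dots\ge\sigma_{n+1,k}=0$ be the singular values of $J_k$, padded with zeros. We say that step $k$ has *level* $l\in\{1,\dots,n+1\}$ if:

$$t_k=1/\max\{\lambda,KL\varepsilon\}\quad\text{for some real $\lambda$ with }|\lambda-\sigma_{l,k}^2|\le L\varepsilon. \tag{3}$$

In particular, a step of level $n+1$ has size $1/(KL\varepsilon)$.

Singular values may collide, so we cannot follow individual singular vectors. We instead use Lipschitz functions of $A_k:=Q_k^{1/2}$, which are stable by the following standard fact.

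**Lemma 1** (cf. [2])**.** *If $h:[0,\infty)\to\mathbb R$ has Lipschitz constant $b$, then:*

$$\big\|h\big((JJ^*)^{1/2}\big)-h\big((\tilde J\tilde J^*)^{1/2}\big)\big\|_{\mathrm{HS}}\le\sqrt2\,b\,\|J-\tilde J\|_{\mathrm{HS}} .$$

*Proof.* Let $\psi(x):=h(|x|)$. If $X,\tilde X$ are self-adjoint with $Xe=xe$ and $\tilde X\tilde e=\tilde x\tilde e$, then $\langle(\psi(X)-\psi(\tilde X))e,\tilde e\rangle=(\psi(x)-\psi(\tilde x))\langle e,\tilde e\rangle$. Summing squares over orthonormal eigenbases gives $\|\psi(X)-\psi(\tilde X)\|_{\mathrm{HS}}\le b\|X-\tilde X\|_{\mathrm{HS}}$. Apply this to $X=\left[\begin{smallmatrix}0&J\\J^*&0\end{smallmatrix}\right]$ and the corresponding $\tilde X$, and take the upper left block. ☐

Let $s_{i,k}:=\max\{\sigma_{i,k},\sqrt{KL\varepsilon}\}$, and for $i=1,\dots,n$ define:

$$h_{i,k}(\sigma):=\min\{\sigma^2,s_{i,k}^2\}-\min\{\sigma^2,s_{i+1,k}^2\},\qquad w_{i,k}:=\|h_{i,k}(A_k)y_k\| .$$

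If step $k$ has level $l$, let $u_k:=\sum_{i<l}w_{i,k}$. This measures the part of the residual that the step may amplify. Writing $x_+:=\max\{x,0\}$, we have the following:

**Lemma 2.** *Let $L=1$ and let step $k$ have level $l$. Then:*

$$\|(\mathrm I-t_kQ_k)y_k\|^2\le\|y_k\|^2-\Big(\frac12-\frac4{K^2}\Big)\Delta_k+\frac{4u_k^2}{K^2\varepsilon^2}. \tag{4}$$

*If moreover $\|y_{k+1}\|\le\varepsilon$ and $\Delta_k\le4\varepsilon^2$, then for any $i=1,\dots,n$, letting $\gamma:=s_{i,k}^2/s_{l,k}^2$:*

$$w_{i,k+1}\le(1-\gamma)_+w_{i,k}+\max\{1,\gamma\}\big(\tfrac43u_k+15\varepsilon\sqrt{\Delta_k}\big). \tag{5}$$

*Proof.* We drop the index $k$ and let $\tau:=1/t$. By (3), $\tau\ge K\varepsilon$ and $|\tau-s_l^2|\le\varepsilon$, and so $s_l^2\le\frac65\tau$. Note also that $\|Ay\|^2=\tau\Delta$ and $\rho^2=\Delta/\tau$.

Any eigenvalue $\sigma$ of $A$ is at most $s_1$, so that $\sum_{i<l}h_i(\sigma)=(\sigma^2-s_l^2)_+$. Thus $(\sigma^2-\tau)_+\le\sum_{i<l}h_i(\sigma)+\varepsilon\sigma/\sqrt\tau$, which gives:

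$$\|(Q-\tau\mathrm I)_+y\|\le u+\varepsilon\sqrt\Delta. \tag{6}$$

For all $x\ge0$ we have $(1-x)^2\le1-\frac x2+2(x-1)_+^2$. Applying this to $Q/\tau$ and using (6) yields (4).

To show (5), note that $\Delta\le2\varepsilon\sqrt\Delta$, and so (2) and (6) give:

$$y_{k+1}=(\mathrm I-Q/\tau)_+y+e,\qquad\|e\|\le\big(u+3\varepsilon\sqrt\Delta\big)/\tau .$$

As $0\le h_i\le s_i^2\le\frac43\gamma\tau$, it follows that:

$$\|h_i(A)e\|\le\gamma\big(\tfrac43u+4\varepsilon\sqrt\Delta\big). \tag{7}$$

Next, let $\sigma$ be an eigenvalue of $A$ with $h_i(\sigma)>0$ and $\sigma^2<\tau$. Then $\sigma>s_{i+1}$, so $\sigma$ is one of $\sigma_1,\dots,\sigma_i$ and exceeds $\sqrt{K\varepsilon}$. Hence $\sigma\ge s_i$. Treating the cases $\tau\le s_l^2$ and $\tau>s_l^2$ separately, we find $1-\sigma^2/\tau\le(1-\gamma)_++\varepsilon/\tau$. Since also $h_i(\sigma)\le\sigma^2\le\sigma\sqrt\tau$, every eigenvalue of $A$ satisfies:

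$$h_i(\sigma)(1-\sigma^2/\tau)_+\le(1-\gamma)_+h_i(\sigma)+\varepsilon\sigma/\sqrt\tau,$$

and therefore:

$$\|h_i(A)(\mathrm I-Q/\tau)_+y\|\le(1-\gamma)_+w_i+\varepsilon\sqrt\Delta. \tag{8}$$

It remains to account for the change in $h_i(A)$. By (2) and Weyl's inequality, $s_i$ and $s_{i+1}$ each change by at most $\rho$, where $\rho^2\le4\varepsilon/K\le s_i^2$. The function $h_i$ thus changes uniformly by at most $6s_i\rho$. As $h_i$ is $2s_i$-Lipschitz, Lemma 1 gives the operator norm bound:

$$\|h_{i,k+1}(A_{k+1})-h_i(A)\|\le9s_i\rho\le10\sqrt{\gamma\Delta}. \tag{9}$$

Adding (7), (8) and $\varepsilon$ times (9) yields (5). ☐

By (5), a step of level $l$ resets $w_l$, and barely affects $w_i$ for $i>l$, provided $w_1,\dots,w_{l-1}$ are small beforehand. We now order the levels so that this proviso always holds. Write $n=r+d$, where the $r$ largest values of $\sigma_i^2$ are known to lie within a factor $\kappa\ge1$ of each other. One may always take $r=0$.

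If $r=0$, let $W_0$ be the empty word and let $\beta_0:=1$. Otherwise, let $p:=\lceil\kappa\log(4r\kappa)\rceil$, write $1^p$ for $p$ copies of the letter $1$, and let:

$$W_0:=(1,1^p,2,1^p,\dots,r,1^p),\qquad\beta_0:=r(4r\kappa+p).$$

For $q=1,\dots,d$, let $W_q:=(W_{q-1},\,r+q,\,W_{q-1})$. A *cycle* is a sequence of steps whose levels spell the word $(W_d,\,n+1)$. It has $T:=2^d(|W_0|+1)$ steps. We let $\beta:=4^d\beta_0$ and $D_k:=\sum_{j<k}\Delta_j$.

**Theorem 3.** *Let the first $T$ steps of a descent sequence form a cycle, with $K\ge200\beta$. If $r\ge1$, assume that $\sigma_{1,k}^2\le\kappa\sigma_{r,k}^2$ whenever $\|y_k\|\le\varepsilon$. Then for all $k=0,\dots,T$:*

$$\varepsilon^2-3D_k\le\|y_k\|^2\le\varepsilon^2-\tfrac14D_k. \tag{10}$$

*Proof.* Replacing $(y_k,J_k,t_k)$ by $(y_k/L,J_k/L,L^2t_k)$, we may take $L=1$. We prove the upper bound by induction, the case $k=0$ being trivial. Suppose it holds for all indices up to some $k<T$. Then $D_k\le4\varepsilon^2$, and (5) applies to every step $j<k$. Letting $a:=15\varepsilon\sqrt{D_k}$ and $v_j:=\frac43u_j+a$, we have:

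$$w_{i,j+1}\le(1-\gamma)_+w_{i,j}+\max\{1,\gamma\}v_j. \tag{11}$$

Here, if step $j$ has level $l$, then $\gamma\ge1$ for $i\le l$, $\gamma\le1$ for $i\ge l$, and $1/\kappa\le\gamma\le\kappa$ for $i,l\le r$. For the purpose of bounding $v_0,\dots,v_k$, we may redefine $w_{i,j}:=0$ for $j>k$ and $\gamma:=1$ for $j\ge k$, so that (11) holds throughout the cycle.

We claim that for each copy of $W_q$ in the construction of the cycle:

$$\sum_{j\text{ in the copy}}v_j\le4^q\beta_0a,\qquad a+\frac43\sum_{i\le r+q}w_i\le4^q\beta_0a, \tag{12}$$

where the $w_i$'s are evaluated just after the copy ends.

For $q=0$ and $r=0$ this is immediate. For $q=0$ and $r\ge1$, suppose that $a+\frac43\sum_{i<l}w_i\le4r\kappa a$ just before the group $(l,1^p)$, as is true for $l=1$. The first step of the group then has $v_j\le4r\kappa a$, and by (11) it leaves $w_i\le4r\kappa^2a$ for all $i\le l$. Each of the next $p$ steps has $v_j=a$, and has $1/\kappa\le\gamma\le1$ for these $i$. At the end of the group, we therefore have:

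$$w_i\le e^{-p/\kappa}4r\kappa^2a+\kappa a\le2\kappa a,\qquad i\le l,$$

and so $a+\frac43\sum_{i\le l}w_i\le4r\kappa a$. Each group contributes at most $(4r\kappa+p)a$ to the sum of the $v_j$'s, which proves (12) for $q=0$.

Now assume (12) for $q-1$ and let $b:=4^{q-1}\beta_0a$. The middle step of $W_q$ has $v_j\le b$, so the sum over $W_q$ is at most $3b$. That step leaves $w_{r+q}\le b$. The remaining steps have levels less than $r+q$, and so together increase $w_{r+q}$ by at most $b$. The second quantity in (12) is thus at most $b+\frac83b\le4b$, proving the claim.

By (12), the last step of the cycle has $v_j\le\beta a$, so that $\sum_{j\le k}u_j\le\frac34(2\beta a)$. Since $K\ge200\beta$:

$$\sum_{j\le k}\frac{4u_j^2}{K^2\varepsilon^2}\le\frac{2025\beta^2}{K^2}D_k\le\frac{D_k}{16}\le\frac{\varepsilon^2}4. \tag{13}$$

For each $j\le k$, (4) and (13) now give $\Delta_j\le3\varepsilon^2$ and $\|(\mathrm I-t_jQ_j)y_j\|\le\frac65\varepsilon$. The error in the first inequality of (2) is at most $\Delta_j/(K\varepsilon)\le\varepsilon/50$, and so it adds at most $3\Delta_j/K$ to the squared norm. Hence:

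$$\|y_{j+1}\|^2\le\|y_j\|^2-\tfrac25\Delta_j+\frac{4u_j^2}{K^2\varepsilon^2}.$$

Summing over $j\le k$ and using (13) gives the upper bound in (10) for $k+1$. The lower bound then follows by summing:

$$\|y_{j+1}\|^2\ge\|y_j\|^2+2\langle y_j,y_{j+1}-y_j\rangle\ge\|y_j\|^2-(2+2/K)\Delta_j.\qquad\text{☐}$$

Thus a cycle achieves, up to a constant factor, the decrease predicted by first-order theory. This includes its last step, whose size grows without bound as $\varepsilon\to0$. In particular:

**Theorem 4.** *Under the hypotheses of Theorem 3:*

$$\sum_{k<T}\rho_k\le2\Big(\frac{T(\varepsilon^2-\|y_T\|^2)}{KL\varepsilon}\Big)^{1/2}. \tag{14}$$

*If in addition $\|J_{T-1}^*y_{T-1}\|^2\ge c\|y_{T-1}\|^\alpha$ for some $c>0$ and $\alpha\in[3,4)$, then:*

$$\varepsilon^2-\|y_T\|^2\ge\min\Big\{\frac{\varepsilon^2}{24},\frac{c\,\varepsilon^{\alpha-1}}{16KL}\Big\}. \tag{15}$$

*Proof.* As $\rho_k^2\le\Delta_k/(KL\varepsilon)$, (14) follows from (10) and the Cauchy–Schwarz inequality. If $D_T\ge\varepsilon^2/6$, then (15) follows from the upper bound in (10). Otherwise, the lower bound gives $\|y_{T-1}\|^2\ge\varepsilon^2/2$. Then $D_T\ge\Delta_{T-1}\ge c\varepsilon^\alpha/(4KL\varepsilon)$, and we again apply the upper bound. ☐

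## 3. The variance operator of a frame

To apply Theorem 4 to frames, we need a lower bound on the gradient, as well as values of $r$ and $\kappa$. Both come from the observation in [5] that $\|g_m\|^2$ is a variance. For $F\in\mathbb S_N^M$, define the *variance operator* on self-adjoint operators $H$ by:

$$VH:=\tfrac12(HF^*F+F^*FH)-\sum_{m=1}^M\langle Hf_m,f_m\rangle f_mf_m^* .$$

It is self-adjoint for the Hilbert–Schmidt inner product, and letting $P_m:=\mathrm I-f_mf_m^*$:

$$\langle VH,H\rangle=\sum_{m=1}^M\big(\|Hf_m\|^2-\langle Hf_m,f_m\rangle^2\big)=\sum_{m=1}^M\|P_mHf_m\|^2 .$$

Since $V\mathrm I=0$, $V$ acts on the real space $\mathcal H$ of traceless self-adjoint operators. Let $n:=\dim\mathcal H$, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $V$ on $\mathcal H$, and let $\lambda_{n+1}:=0$. We also write $Y:=F^*F-\frac MN\mathrm I\in\mathcal H$, so that $g_m=P_mYf_m$.

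The next two proofs combine spectral gaps with integrality, as is done in [6] for the relatively prime case. Inequalities with the exponent of Lemma 5 go back to Neeman's work on torus actions [17], and related estimates for scaling flows appear in [13].

**Lemma 5.** *If $E(F)\le N^{-3}$, then $\sum_m\|g_m\|^2\ge(E(F)/N)^{3/2}$.*

*Proof.* Let $H$ be self-adjoint, with eigenvalues $x_1\ge\dots\ge x_N$ and orthonormal eigenbasis $\{e_j\}$. Let $a_j:=x_j-x_{j+1}$, and let $\Pi_j$ be the orthogonal projection onto the span of $e_1,\dots,e_j$. For any unit vector $f$:

$$\|Hf\|^2-\langle Hf,f\rangle^2=\sum_{i<i'}(x_i-x_{i'})^2|\langle f,e_i\rangle|^2|\langle f,e_{i'}\rangle|^2\ge\sum_{j=1}^{N-1}a_j^2\|\Pi_jf\|^2\big(1-\|\Pi_jf\|^2\big).$$

Now $x(1-x)\ge\frac12\mathrm{dist}(x,\mathbb Z)$ on $[0,1]$, and the distance to $\mathbb Z$ is subadditive. Letting $b_j:=\mathrm{Tr}(\Pi_jY)$, we have $\sum_m\|\Pi_jf_m\|^2=\frac{jM}N+b_j$, and so:

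$$\langle VH,H\rangle\ge\frac12\sum_{j=1}^{N-1}a_j^2\,\mathrm{dist}\big(\tfrac{jM}N+b_j,\mathbb Z\big). \tag{16}$$

As $Y$ is traceless:

$$|b_j|\le\|\Pi_j-\tfrac jN\mathrm I\|_{\mathrm{HS}}\|Y\|_{\mathrm{HS}}\le\tfrac12\sqrt N\|Y\|_{\mathrm{HS}}\le\tfrac1{2N}. \tag{17}$$

The distance in (16) therefore equals $|b_j|$ when $N$ divides $jM$, and is at least $\frac1{2N}\ge|b_j|$ otherwise.

Taking $H=Y$, we have $b_j\ge0$ and $\|Y\|_{\mathrm{HS}}^2=\sum_ja_jb_j$. By (16) and (17):

$$\|Y\|_{\mathrm{HS}}^4\le\sum_ja_j^2b_j\sum_jb_j\le\langle VY,Y\rangle\,N^{3/2}\|Y\|_{\mathrm{HS}} .$$

Since $\langle VY,Y\rangle=\sum_m\|g_m\|^2$, the result follows. ☐

**Lemma 6.** *If $E(F)\le N^{-3}$, then $\lambda_1\le2M/N$, and fewer than $\gcd(M,N)$ of $\lambda_1,\dots,\lambda_n$ are less than $\mu:=1/(64MN^7)$.*

*Proof.* We have $\lambda_1\le\|F^*F\|\le2M/N$. Let $G:=\gcd(M,N)$ and suppose that $G$ of the eigenvalues are less than $\mu$. Their eigenvectors, together with $\mathrm I$, span a space $\mathcal L$ of dimension $G+1$ on which $\langle VH,H\rangle\le\mu\|H\|_{\mathrm{HS}}^2$. The functionals $\ell_m(H):=\langle Hf_m,f_m\rangle$ span the dual of $\mathcal L$, since for $H\in\mathcal L$:

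$$\sum_m\ell_m(H)^2=\mathrm{Tr}(H^2F^*F)-\langle VH,H\rangle\ge(1-N^{-3/2}-\mu)\|H\|_{\mathrm{HS}}^2\ge\tfrac12\|H\|_{\mathrm{HS}}^2 .$$

Choose $\ell_{m_0},\dots,\ell_{m_G}$ whose determinant has the largest modulus. By Cramer's rule, every $\ell_m$ is a combination of these with coefficients in $[-1,1]$. Take $H\in\mathcal L$ with $\ell_{m_i}(H)=i$ for $i=0,\dots,G$. Then $|\ell_m(H)|\le N^2$ for all $m$, so that $\|H\|_{\mathrm{HS}}^2\le2MN^4$ and:

$$\langle VH,H\rangle\le1/(32N^3). \tag{18}$$

In particular $\|Hf_{m_i}-if_{m_i}\|\le\frac14$, so $H$ has an eigenvalue within $\frac14$ of each of $0,\dots,G$. At least $G$ of its gaps therefore satisfy $a_j\ge1/(2N)$. Only $G-1$ indices $j\in\{1,\dots,N-1\}$ have $N$ dividing $jM$, so for one of these gaps the distance in (16) is at least $1/(2N)$. Thus $\langle VH,H\rangle\ge1/(16N^3)$, contradicting (18). ☐

## 4. Geometric descent of the frame potential

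We can now specify our step sizes. Form the cycle of Section 2 with:

$$d:=\gcd(M,N)-1,\qquad r:=n-d,\qquad\kappa:=128M^2N^6,\qquad K:=200\beta,$$

noting that $r\ge1$ since $n\ge N$. Repeat this cycle indefinitely, stopping only if a cycle would begin at a tight frame. When the cycle calls for level $l$, apply (1) with:

$$t=\frac1{2\max\{\lambda_l,\;K\sqrt{NE_*}\}}, \tag{19}$$

where $\lambda_l$ is computed at the current frame and $E_*$ is the value of $E$ at the start of the current cycle.

**Theorem 7.** *Let $M\ge N\ge2$ and $R:=16KN^2T$. For any $F_0\in\mathbb S_N^M$ with $E(F_0)\le N^{-3}$, the frames $F_k$ produced by (1) and (19) converge to a unit norm tight frame $F_\infty$, and for all $k$:*

$$E(F_k)\le2e^{-k/R}E(F_0),\qquad\|F_k-F_\infty\|_{\mathrm{HS}}\le R\,e^{-k/(4R)}E(F_0)^{1/4}. \tag{20}$$

*Here $R\le8^{\gcd(M,N)}M^C$ for an absolute constant $C$. The same conclusions hold if each $\lambda_l$ in (19) is computed only to within $\sqrt{NE_*}$.*

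*Proof.* Regard $\mathbb H_N^M$ as a real inner product space, and define $J:\mathbb H_N^M\to\mathcal H$ by:

$$J\{h_m\}:=\sum_{m=1}^M\big((P_mh_m)f_m^*+f_m(P_mh_m)^*\big).$$

Then $J^*H=\{2P_mHf_m\}$, so that $JJ^*=4V$ and $J^*Y=\{2g_m\}$. We claim that under (1), the pairs $(Y,J)$ form a descent sequence with step sizes $t/2$ and constant $L=4\sqrt N$.

Indeed, $f_m$ turns through the angle $\theta_m:=t\|g_m\|$, and $\rho^2=\sum_m\theta_m^2$. Along this great circle, the second derivative of $f_mf_m^*$ with respect to the angle has Hilbert–Schmidt norm $2\sqrt2$. By Taylor's theorem, the new value of $Y$ differs from $Y-tJ\{g_m\}=(\mathrm I-\frac t2JJ^*)Y$ by at most $\sqrt2\rho^2$. This is the first inequality of (2). For the second, denote new values by tildes and write:

$$\tilde P_mH\tilde f_m-P_mHf_m=(\tilde P_m-P_m)H\tilde f_m+P_mH(\tilde f_m-f_m).$$

A map $H\mapsto XHf$ has Hilbert–Schmidt norm at most $\|X\|_{\mathrm{HS}}\|f\|$ on $\mathcal H$. The displayed map thus has Hilbert–Schmidt norm at most $(\sqrt2+\sqrt{N-1})\theta_m\le2\sqrt N\theta_m$. Summing squares over $m$ gives $\|\tilde J-J\|_{\mathrm{HS}}\le4\sqrt N\rho$, proving the claim.

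Now consider a cycle with $\varepsilon^2=E_*\le N^{-3}$. The rule (19), with the stated tolerance, is exactly (3). Lemma 6 gives $\lambda_1\le\kappa\lambda_r$ whenever $E\le E_*$, so Theorem 3 applies, and $E\le E_*$ throughout the cycle. By Lemma 5, we may then take $\alpha=3$ and $c=4N^{-3/2}$ in Theorem 4. The cycle therefore multiplies $E$ by at most $1-1/(16KN^2)$. Induction on the cycles gives the first inequality of (20), and the same bound holds for the value $E_*$ of the cycle containing step $k$.

As $T\le K$, (14) shows that a cycle travels a distance of at most $E_*^{1/4}$. Summing the geometric series, the total distance traveled from the start of that cycle onward is at most $64KN^2E_*^{1/4}$. Since $T\ge5$, this gives convergence and the second inequality of (20). Finally, $R=3200\cdot8^d\beta_0N^2(|W_0|+1)$, and both $\beta_0$ and $|W_0|$ are bounded by a fixed power of $M$. ☐

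The threshold $N^{-3}$ cannot in general be raised by more than a constant factor. For odd $N$ and $M=N+2$, take regular simplices in orthogonal subspaces of dimensions $(N+1)/2$ and $(N-1)/2$. This frame has $E=4/(N^3-N)$ and all $g_m=0$, so no step moves it.

The threshold is nevertheless reachable from any *full spark* frame, that is, one in which every $N$ vectors form a basis. By Theorem 3 of [16], the gradient flow from such a frame converges to a unit norm tight frame; the real case follows since the flow preserves real frames. As (1) is a consistent discretization of this flow, any sufficiently small fixed step, depending on the frame, reaches $E\le N^{-3}$ in finitely many iterations. Theorem 7 applies from then on.

We next show that long steps cannot be avoided.

**Theorem 8.** *Let $M>N$ and $\gcd(M,N)>1$. For any $B,\eta>0$ and any positive integer $k$, there exists $F\in\mathbb S_N^M$ with $0<E(F)<\eta$ such that any $k$ descent steps of sizes at most $B$ end at a frame with $E\ge(1-\eta)E(F)$.*

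*Proof.* Let $\Gamma:=\sum_m\|g_m\|^2$. As $\{g_m\}$ is a Lipschitz function of $F$, a step of size at most $B$ increases $\Gamma$ by at most a bounded factor. By (2), it decreases $E$ by at most $(4B+2L\|Y\|_{\mathrm{HS}}B^2)\Gamma$. It therefore suffices to show that there are no $c,\eta>0$ such that $\Gamma\ge cE$ whenever $E<\eta$.

Suppose there were. Along the flow $\dot f_m=-g_m$ we have $\dot E=-4\Gamma$, so $\sqrt E$ decreases at a rate of at least $2\sqrt{c\Gamma}$. From any frame with $E<\eta$, the flow would then converge to a tight frame along a path of length at most $\sqrt{E/(4c)}$.

Let $M':=M/\gcd(M,N)$ and $N':=N/\gcd(M,N)$. Take a unit norm tight frame $\{f_m\}_{m\le M'}$ for a subspace of dimension $N'$, and another, $\{f_m\}_{m>M'}$, for its orthogonal complement. Their union is tight. As $M'>N'$, there are scalars $z_m$, not all zero, with $\sum_{m\le M'}\bar z_mf_m=0$. For $m\le M'$, replace $f_m$ by the normalization of $f_m+sz_mf_M$. The first-order change in the frame operator vanishes, so $\sqrt E=O(s^2)$.

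At any time, the flow has applied a common linear map to all the vectors, up to scalars. The last $M-M'$ vectors of its limit therefore lie in a subspace of dimension $N-N'$. If $\Pi$ is the orthogonal projection onto this subspace, tightness gives $\sum_m\|\Pi f_m\|^2=M-M'$, and so the first $M'$ limiting vectors are orthogonal to the last. Initially, some of these inner products have order $s$. The flow thus travels at least a constant multiple of $s$, a contradiction for small $s>0$. ☐

## 5. Geometric descent of other potentials

Theorem 3 concerns sums of squares, but asks for very little smoothness of the functions being squared. It therefore applies to any sufficiently smooth potential near a local minimum, by the following decomposition of Fefferman and Phong:

**Lemma 9** ([11]; see also [15])**.** *Any nonnegative, compactly supported $C^4$ function on $\mathbb R^n$ is a finite sum of squares of real functions with Lipschitz gradients.*

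We do not need to compute this decomposition. Let $\varphi$ be $C^4$ near a local minimizer $\bar x\in\mathbb R^n$, with its minimum value subtracted so that $\varphi(\bar x)=0$. Let $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ now denote the eigenvalues of $\nabla^2\varphi(x)$, let $\lambda_{n+1}:=0$, and let $\nu(i)$ be one more than the exponent of $2$ in $i$. We perform gradient descent in cycles of $2^n$ steps, the $i$th step of each cycle being:

$$x\mapsto x-\frac{\nabla\varphi(x)}{\max\{\lambda_{\nu(i)}(x),\;K'\sqrt{\varphi_*}\}},\qquad i=1,\dots,2^n. \tag{21}$$

Here $\varphi_*$ is the value of $\varphi$ at the start of the cycle, and we stop if $\varphi_*=0$.

**Theorem 10.** *Suppose that $\|\nabla\varphi\|\ge c\varphi^\theta$ near $\bar x$, where $c>0$ and $\frac34\le\theta<1$. For any sufficiently large $K'$, and any $x_0$ sufficiently close to $\bar x$, the iterates $x_k$ of (21) converge to a local minimizer at which $\varphi=0$. If $\theta=\frac34$, then $\varphi(x_k)$ and $x_k$ converge geometrically, at a rate independent of $x_0$. If $\theta>\frac34$, then $\varphi(x_k)=O(k^{-2/(4\theta-3)})$.*

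*Proof.* Multiply $\varphi$ by a smooth nonnegative cutoff which is supported where $\varphi\ge0$, and which equals one on an open ball $U$ about $\bar x$ where the gradient inequality holds. We analyze this modified function and show that the iterates stay in $U$.

By Lemma 9, $\varphi=\frac12\|y\|^2$, where the Jacobian $J$ of $y$ is $L$-Lipschitz in the Hilbert–Schmidt norm for some $L>0$. As $\nabla\varphi=J^*y$:

$$\nabla\varphi(x+h)-\nabla\varphi(x)=J(x)^*J(x)h+\big(J(x+h)-J(x)\big)^*y(x)+o(\|h\|),$$

and so $\|\nabla^2\varphi-J^*J\|\le L\|y\|$ everywhere. By Weyl's inequality, step (21) has level $\nu(i)$, with $K=K'/(\sqrt2L)$, whenever it starts at a point with $\|y\|\le\varepsilon=\sqrt{2\varphi_*}$. The induction in the proof of Theorem 3 establishes this bound before each step is taken. The levels $\nu(1),\dots,\nu(2^n)$ spell the cycle with $r=0$, so (10) and Theorem 4 apply to every cycle once $K\ge200\cdot4^n$.

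Let $\varepsilon_j\le1$ be the value of $\|y\|$ at the start of cycle $j$, and let $\alpha:=4\theta$. If this cycle stays in $U$, then (15) gives:

$$\varepsilon_j^2-\varepsilon_{j+1}^2\ge c_1\varepsilon_j^{\alpha-1}, \tag{22}$$

where the positive constants $c_1,c_2,\dots$ do not depend on $x_0$. By (14) and (22), the distance it travels is at most:

$$c_2(\varepsilon_j^2-\varepsilon_{j+1}^2)\varepsilon_j^{-\alpha/2}\le c_3\big(\varepsilon_j^{2-\alpha/2}-\varepsilon_{j+1}^{2-\alpha/2}\big). \tag{23}$$

Whether or not it stays in $U$, a cycle travels at most $c_4\sqrt{\varepsilon_0}$, by (14). As (23) telescopes, no cycle can be the first to leave $U$ when $x_0$ is close enough to $\bar x$. The path thus has finite length, and (22) forces $\varepsilon_j\to0$. If $\alpha=3$, (22) and (23) give geometric convergence. If $\alpha>3$, (22) shows that $\varepsilon_j^{3-\alpha}$ increases by at least a fixed amount in each cycle, which gives the stated rate. ☐

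For comparison, the standard rate under a Łojasiewicz inequality with $\theta>\frac12$ is $k^{-1/(2\theta-1)}$; see [3]. Since every real analytic function satisfies such an inequality with some $\theta<1$, (21) attains $\varphi(x_k)=o(k^{-2})$ near any local minimizer of such a function.

Theorem 10 also gives a geometric rate under the fourth-order growth condition $\varphi(x)\ge c\|x-\bar x\|^4$ studied in [9]. To see this, write $x-\bar x=(u,v)$, with $u$ in the range and $v$ in the kernel of $\nabla^2\varphi(\bar x)$, and let $\omega:=(\|u\|^2+\|v\|^4)^{1/4}$. Give $u$ weight two and $v$ weight one. As $\varphi\ge0$, its Taylor polynomial has no terms of weight less than four. Its part $\varphi_4$ of weight four satisfies $\varphi_4(u,v)\ge c\|v\|^4$, and $\varphi_4(u,0)>0$ for $u\ne0$, so $\varphi_4$ is comparable to $\omega^4$. By Euler's identity:

$$\langle\nabla\varphi,(2u,v)\rangle=4\varphi_4+o(\omega^4).$$

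Thus $\|\nabla\varphi\|$ is at least a constant multiple of $\omega^3$, and hence of $\varphi^{3/4}$.

Finally, the exponent $\frac34$ is the limit for methods of this kind. By (10) and the Lipschitz bound on $J$, we have $\varphi\le2\varphi_*$ along the whole polygonal path of a cycle. For larger exponents, no such path with a bounded number of segments can be guaranteed to reduce $\varphi$ by a fixed factor, whatever directions it uses:

**Theorem 11.** *Let $\frac34<\theta<1$ and $s:=1/(1-\theta)$. The function $\varphi(\xi,\zeta):=(\zeta-\xi^2)^2+|\xi|^s$ is $C^4$ and satisfies $\|\nabla\varphi\|\ge c\varphi^\theta$ near the origin for some $c>0$. For fixed $B\ge1$ and $T$, any path of $T$ line segments which starts at $(a,a^2)$, and on which $\varphi\le B\varphi(a,a^2)$, ends with $\varphi\ge(1-o(1))\varphi(a,a^2)$ as $a\to0^+$.*

*Proof.* As $s>4$, $\varphi$ is $C^4$, and the gradient inequality is immediate in the smooth coordinates $(\xi,\zeta-\xi^2)$. On the path, $|\zeta-\xi^2|\le\sqrt Ba^{s/2}$. If $\xi$ changes by $h$ along a segment, then the second difference of $\zeta-\xi^2$ over its endpoints and midpoint is $-h^2/2$. Thus $h^2\le8\sqrt Ba^{s/2}$. The total change in $\xi$ is therefore $O(a^{s/4})=o(a)$, and the path ends with $\varphi\ge|\xi|^s=(1-o(1))a^s$. ☐

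We do not know whether the factor $8^{\gcd(M,N)}$ in Theorem 7 can be replaced by a polynomial using some other choice of step sizes.
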